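# Nested Markov Equivalence of Directed Mixed Graphs on Path Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery for continuous-time processes with feedback and latent confounding mainly uses two kinds of constraints: conditional independence of path segments, and local independence. Each identifies the graph up to its own equivalence class, which leaves open how much more other constraints could reveal. We answer this question for path-dependent diffusions with additive noise. We introduce *nested constraints* on path space and prove that they hold with any number of latent processes. Our central result is that they fail to distinguish two directed mixed graphs exactly when both graphs and their union have the same *linked pairs* of nodes. Equivalence is therefore decidable in polynomial time. Every class has a greatest element, which a generic law determines. The classes are optimal: no continuous equation on the path law that is analytic along mixtures can split one. Some graphs of bounded degree are identified exactly although none of their pairs of nodes is W-separable or μ-separable.

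## 1 Introduction & Related Work

A causal graph forces the observed law to satisfy certain equations, and graphs whose equations fail can be discarded. In dynamical systems, feedback and unobserved processes remove many of these equations, while the direction of time supplies new ones.

Two families of equations have been studied in depth. Local independence asks whether the past of one process improves the instantaneous prediction of another (Didelez, 2008). With latent processes it is described by μ-separation in directed mixed graphs (DMGs). Its equivalence classes have greatest elements (Mogensen and Hansen, 2020), but deciding equivalence is coNP-complete (Mogensen, 2023). The second family is conditional independence of path segments. Manten et al. (2025) described it by E-separation, and Boeken and Mooij (2026) proved Markov properties and a do-calculus for time-split systems. Kempf et al. (2026) introduced W-separation, which conditions separately on pasts and futures. They characterized its inseparable pairs and showed that its classes also have greatest elements.

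These equivalence theories first fix a family of tests and then compute its resolution. They leave open **(i)** which other equations a DMG imposes and **(ii)** what resolution all equations together can achieve.

For static acyclic models, latent variables are known to induce equations beyond conditional independence (Robins, 1986; Verma and Pearl, 1990; Tian and Pearl, 2002). These define the nested Markov model (Richardson et al., 2023), which is algebraically complete for discrete variables (Evans, 2018). Mogensen (2022) found related equations for linear Hawkes processes. The static theory does not apply directly to diffusions with feedback, because every finite splitting of time leaves cycles within each segment.

We address (i) by constructing nested constraints on path space. We resolve (ii) by characterizing their equivalence classes (Theorem 3.8) and proving that no equality constraint refines them (Theorem 3.12). Several ingredients are adapted from earlier work. Linked pairs and closures are time-asymmetric, cyclic versions of the dense connections and arid projections of Shpitser et al. (2018). The parity construction is due to Evans (2021), and the removal of bows follows an edge-adding rule of Evans (2016). Reweighting by continuous-time likelihood ratios goes back at least to Røysland (2011).

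## 2 Diffusions, Graphs and Path Laws

Let $V$ and $V_{lat}$ be finite sets of observed and latent coordinates. We consider
$$
dX^k_t=\mu^k(t,X_{[0,t]})\,dt+dW^k_t,\qquad X^k_0=0,\qquad k\in V\cup V_{lat},\quad t\in[0,1]. \tag{1}
$$
The $W^k$ are independent scalar Brownian motions. The drifts are bounded and progressively measurable, but otherwise arbitrary.

The dependency graph has $j\to k$ if $\mu^k$ depends on $X^j$. Its *latent projection* on $V$ has $u\to v$ if some directed path from $u$ to $v$ has only latent inner nodes. It has $u\leftrightarrow v$ if some latent node has such paths to both $u$ and $v$. Every coordinate may depend on its own past, so we regard all loops as present and draw none.

For a DMG $\mathcal G$ on $V$, let $\mathcal M(\mathcal G)$ be the set of laws of $X^V$ over all systems (1), with any $V_{lat}$, whose latent projection is a subgraph of $\mathcal G$. Lipschitz drifts give a subset that is dense in total variation, so our results also hold for that subclass.

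### 2.1 Graph Terminology

A DMG may have cycles and up to three edges between two nodes. Unions and inclusions of DMGs refer to edge sets. The parents $\mathrm{pa}(v)$ and siblings $\mathrm{sib}(v)$ **both include $v$**. The *in-set* of $v$ is $\mathrm{in}(v)=\mathrm{pa}(v)\cup\mathrm{sib}(v)$. The words *connected*, *component* and *clique* refer to the bidirected edges within a set of nodes.

### 2.2 Operations on Path Laws

We identify laws with their densities relative to Wiener measure on paths in $\mathbb R^V$, and write $\mathrm{cl}$ for closure in $L^1$. A positive density has the form
$$
p=\prod_{v\in V}\exp\Big(\int_0^1\beta^v\,dX^v-\tfrac12\int_0^1(\beta^v)^2\,dt\Big), \tag{2}
$$
where $\beta$ is its *drift* given the observed past. The set $\mathcal P$ of densities with bounded drift is convex and contains every $\mathcal M(\mathcal G)$.

**Retaining drifts.** For $C\subseteq V$, let $\mathsf R_Cp$ be the product (2) over $v\in C$ only.

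**Integrating out segments.** For time intervals $J=(J_v)_{v\in V}$, let $\mathsf I_Jp$ be the Wiener conditional expectation of $p$ given the increments of each $X^v$ outside $J_v$.

By the innovation theorem (Liptser and Shiryaev, 2001), the drift of $\mathsf I_Jp$ is zero on $J$ and a conditional expectation of $\beta$ elsewhere. Both operations thus preserve $\mathcal P$. Neither creates dependence on increments on which $p$ did not depend.

## 3 Nested Constraints on Path Spaces

W-separation can discard the future of a coordinate while keeping its past. We keep this freedom, give each coordinate its own cutting time, and combine it with reweighting.

A *horizon* is a vector $\tau\in[0,1]^V$. A node $v$ is *active* if $\tau_v>0$. We put $\tau^+_u=\max\{\tau_v:u\in\mathrm{pa}(v)\}$.

**Definition 3.1 (Reduction).** A *reduction* of $\mathcal G$ starts from $\tau\equiv1$ and $q=p$. It takes finitely many steps of the following two kinds.

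- **(I)** Choose $\tau'\le\tau$ such that $(\tau')^+_u=\tau'_u$ whenever $\tau'_u<\tau_u$. Replace $q$ by $\mathsf I_Jq$ with $J_u=(\tau'_u,\tau_u]$, and replace $\tau$ by $\tau'$.
- **(R)** Choose a component $C$ of the active set. Replace $q$ by $\mathsf R_Cq$, and set $\tau_v=0$ outside $C$.

Throughout a reduction, the drift of $v$ under $q$ vanishes after $\tau_v$.

**Definition 3.2 (Nested model).** The *nested constraint* of a reduction states that the final $q$ is a function of $(X^u_{[0,\tau^+_u]})_{u\in V}$. The set of $p\in\mathcal P$ satisfying all nested constraints of $\mathcal G$ is $\mathcal N(\mathcal G)$.

**Example.** Let $\mathcal G$ consist of $z\to x\to m\rightleftarrows y$ and $x\leftrightarrow y$. Retain the drifts of $\{x,y\}$ and then integrate out $x$. The constraint says that the result does not depend on $X^z$.

### 3.1 Separability by Nested Constraints

A nonempty set $D$ is *$Z$-rooted* if it is connected and each of its nodes has a directed path within $D$, possibly trivial, to $Z\cap D$.

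**Definition 3.3 (Linked pairs).** Let $a\ne b$.

- Write $a\sim b$ if some $\{a,b\}$-rooted set contains both $a$ and $b$.
- Write $a\rightsquigarrow b$ if $a\in\mathrm{pa}(D)$ for some $\{b\}$-rooted set $D$.

The ordered pair $(a,b)$ is *linked* if either relation holds. The set of linked pairs is $\Lambda(\mathcal G)$.

The set $\Lambda(\mathcal G)$ grows with $\mathcal G$ and is computable in polynomial time. Indeed, the largest $Z$-rooted set containing $b\in Z$ is found by alternately deleting the nodes with no directed path to $Z$ and those outside the component of $b$.

**Proposition 3.4.** Let $a\ne b$ and $0<\varepsilon<1$. Let $\xi_a,\xi_b$ be the signs of the increments of $X^a,X^b$ over two disjoint closed intervals in $(0,1)$, that of $a$ being earlier. If $(a,b)\in\Lambda(\mathcal G)$, then $1+\varepsilon\xi_a\xi_b\in\mathrm{cl}\,\mathcal M(\mathcal G)$. Otherwise $1+\varepsilon\xi_a\xi_b\notin\mathrm{cl}\,\mathcal N(\mathcal G)$.

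In words: $(a,b)$ is linked when the past of $a$ can predict the future of $b$ while everything else looks like pure noise.

### 3.2 Markov Property for the Diffusion Model

**Proposition 3.5 (Nested Markov property).** For every DMG, $\mathcal M(\mathcal G)\subseteq\mathcal N(\mathcal G)$.

Propositions 3.4 and 3.5 are proved in Appendices A.3 and A.2, respectively.

### 3.3 Nested Markov Equivalence of DMGs

**Definition 3.6.** Two DMGs are *nested equivalent* if $\mathcal M(\mathcal G)\subseteq\mathcal N(\mathcal H)$ and $\mathcal M(\mathcal H)\subseteq\mathcal N(\mathcal G)$.

**Definition 3.7 (Closure and completion).** The *closure* $\bar{\mathcal G}$ has $a\leftrightarrow b$ iff $a\sim b$, and $a\to b$ iff $a\rightsquigarrow b$.

Let $\mathcal B_0$ partition $V$ by in-sets in $\bar{\mathcal G}$. Obtain $\mathcal B_{i+1}$ by splitting each block of $\mathcal B_i$ according to its members' siblings outside that block, again in $\bar{\mathcal G}$. The *completion* $\mathcal G^*$ is $\bar{\mathcal G}$ with each block of the final partition made a clique.

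**Theorem 3.8 (Characterization).** For DMGs $\mathcal G,\mathcal H$ on $V$, the following are equivalent:

- (i) $\mathcal G$ and $\mathcal H$ are nested equivalent.
- (ii) $\Lambda(\mathcal G)=\Lambda(\mathcal H)=\Lambda(\mathcal G\cup\mathcal H)$.
- (iii) $\Lambda(\mathcal G)=\Lambda(\mathcal H)$, and $\mathcal G^*$ and $\mathcal H^*$ have the same bidirected edges.

In particular, nested equivalence is decidable in polynomial time.

**Example.** The graphs $a\leftrightarrow b$ and $a\rightleftarrows b$ are equivalent. After adding $c\to a$ to both, they still have the same linked pairs. They are no longer equivalent, because their union also links $(c,b)$.

**Corollary 3.9 (Greatest element).** The class of $\mathcal G$ has a greatest element $\hat{\mathcal G}$. Its edges are exactly those $e$ with $\Lambda(\mathcal G+e)=\Lambda(\mathcal G)$. The class consists of the subgraphs $\mathcal H\subseteq\hat{\mathcal G}$ with $\Lambda(\mathcal H)=\Lambda(\mathcal G)$.

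**Corollary 3.10 (Generic identifiability).** Each $\mathcal M(\mathcal G)$ has a relatively open and dense subset $\mathcal M_{gen}(\mathcal G)$ such that $\mathcal M_{gen}(\mathcal G)\cap\mathcal M_{gen}(\mathcal H)\neq\emptyset$ implies $\hat{\mathcal G}=\hat{\mathcal H}$.

The proofs are in Appendix A.4.

### 3.4 Optimality of the Equivalence Classes

To exclude further refinements, we use a notion of constraint that does not mention graphs.

**Definition 3.11 (Equality constraint).** An *equality constraint* is a relatively closed set $\mathcal C\subseteq\mathcal P$ with the following *extension property*. If $p,p'\in\mathcal P$ and $(1-s)p+sp'\in\mathcal C$ for all small $s\ge0$, then $p'\in\mathcal C$.

The definition covers the zero set of every $L^1$-continuous functional that is real-analytic along open segments. In particular it covers:

- polynomial identities among expectations of bounded path functionals;
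- conditional independences among path segments, with any number of cuts;
- local independences, stating that the drift of $b\in C$ is the same in the marginal laws of $X^{A\cup C}$ and $X^C$.

The last two become quadratic in $s$ after clearing denominators. They are closed by the continuity of $\mathsf I_J$ and by Lemma A.5.

**Theorem 3.12 (Optimality).** If $\mathcal G$ and $\mathcal H$ are nested equivalent, then every equality constraint containing $\mathcal M(\mathcal G)$ also contains $\mathcal M(\mathcal H)$.

In words: whenever some equality constraint distinguishes two graphs, a nested constraint does. The proof is in Appendix A.5. We do not claim that every nested constraint has the extension property, and Theorem 3.8 does not use it.

The gain over the earlier criteria can be the largest possible.

**Proposition 3.13.** For $n\ge2$, let $\mathcal G_n$ have nodes $\mathbb Z/2n\mathbb Z$ and edges $i\to i+1$ and $i\leftrightarrow i+2$. As in the complete DMG, no pair of its nodes is W-separable or μ-separable. Its nested equivalence class is $\{\mathcal G_n\}$.

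## 4 Conclusion

We determined the resolution that equality constraints can achieve for diffusions with feedback and latent confounding. Nested constraints attain it, and each class is represented by a greatest element that is computable in polynomial time.

The results assume additive noise and bounded drifts, and they do not address the learning of loops. They make no claim about inequality constraints, or about properties that are not closed in total variation. Finite-sample tests and efficient search remain to be developed.

# Supplementary Material

## A Proofs

### A.1 Proofs on Closures, Bows and Modules

Call $\mathcal G$ *closed* if $\bar{\mathcal G}=\mathcal G$. In a closed graph, a pair $(a,b)$ of distinct nodes is linked iff $a\in\mathrm{in}(b)$.

**Lemma A.1.** The closure $\bar{\mathcal G}\supseteq\mathcal G$ is closed. It has the same linked pairs, reductions and nested constraints as $\mathcal G$.

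*Proof.* Add the missing edges one at a time. Let $D_e$ be the rooted set that justifies the new edge $e$, and let $D$ be $Z$-rooted in $\mathcal G+e$. If $D$ contains every head of $e$, then $D\cup D_e$ is $Z$-rooted in $\mathcal G$, and its parents in $\mathcal G$ include those of $D$ in $\mathcal G+e$. Otherwise $e$ plays no role for $D$. Hence $\sim$ and $\rightsquigarrow$ never change.

Next, along any reduction of $\mathcal G$,
$$
\min_D\tau\ge\min_Z\tau\qquad\text{for every $Z$-rooted }D\supseteq Z. \tag{3}
$$
An (R) step that leaves $Z$ active retains the connected set $D$, so it preserves (3). Suppose an (I) step gave $\tau'_u<t:=\min_Z\tau'$ for some $u\in D$. Then $\tau'_u<\tau_u$ by (3), so every child $v$ of $u$ has $\tau'_v<t$. Following a path in $D$ to $Z$ gives a contradiction.

By (3), two active nodes with $a\sim b$ are connected through active nodes. Also by (3), $a\rightsquigarrow b$ implies $\tau_a^+\ge\tau_b$. So the active components and $\tau^+$ agree in $\mathcal G$ and $\bar{\mathcal G}$ at every horizon reached in $\mathcal G$. Induction on the number of steps finishes the proof. ∎

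An edge $a\to b$ is a *bow* if $a\leftrightarrow b$ is also present, and *plain* otherwise. Let $\mathcal G^\circ$ keep the bidirected and the plain edges. Call $\mathcal G$ *tight* if, for every bow $a\to b$, we have $\mathrm{sib}(a)\subseteq\mathrm{sib}(b)$ and every plain parent of $a$ is a parent of $b$.

In a closed graph, a bow $a\to b$ gives
$$
\mathrm{pa}(a)\subseteq\mathrm{pa}(b),\qquad \mathrm{sib}(a)\subseteq\mathrm{sib}(b). \tag{4}
$$
This follows by using the rooted sets $\{a,b\}$ and $\{c,a,b\}$ for $c\in\mathrm{sib}(a)$. So closed graphs are tight.

**Lemma A.2.** If $\mathcal G$ is tight, then $\Lambda(\mathcal G^\circ)=\Lambda(\mathcal G)$.

*Proof.* A linked pair $(x,y)$ is certified by a connected set $D\ni y$ and a choice of directed edges, called pointers. Either $x\in D$ and the pointers form a forest on $D$ with roots $x,y$, or $x\notin D$ and they form a tree on $D\cup\{x\}$ with root $y$.

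If the pointer of $x$ is a bow, drop it and add $x$ to $D$. If a bow pointer remains, choose one, $a\to b$, farthest from its root. The pointers into $a$ are plain. By tightness we can redirect them to $b$ and delete $a$, keeping $D$ connected. This decreases $|D\cup\{x\}|$, so repeating it yields a certificate without bows. ∎

A *module* is a set $B$ whose nodes have the same in-set and the same siblings outside $B$. Two nodes of a module are siblings or mutual parents. The final blocks in Definition 3.7 are modules of $\bar{\mathcal G}$.

**Lemma A.3.** Let $\mathcal G$ be closed and let $\mathcal B$ be a partition into modules. Let $\mathcal G^{\mathcal B}$ make each block a clique. Then $\mathcal G^{\mathcal B}$ is tight and has the same in-sets and linked pairs as $\mathcal G$. A set that is connected in $\mathcal G^{\mathcal B}$ but not in $\mathcal G$ lies in one block.

*Proof.* In-sets do not change, since each block lies in the in-set of its members. Nodes of one block now have equal siblings and equal plain parents. A bow $a\to b$ between blocks is a bow of $\mathcal G$, and the whole block of $a$ lies in $\mathrm{sib}(b)$. With (4), this gives tightness.

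Let $D$ be connected in $\mathcal G^{\mathcal B}$ and meet at least two blocks. Each block that it meets has a sibling in $D$ outside the block. That node is a sibling of the entire block in $\mathcal G$. So $D$ is connected in $\mathcal G$.

A certificate for $(x,y)$ in $\mathcal G^{\mathcal B}$ is therefore valid in $\mathcal G$ unless $D$ lies in the block of $y$. In that case $x\in\mathrm{pa}(D)\subseteq\mathrm{in}(y)$. ∎

Distinct nodes of a closed graph are *twins* if all three edges join them. By (4), twins have equal parents and equal siblings, so $V$ splits into twin classes.

**Lemma A.4.** Let $\mathcal G\subseteq\mathcal G'$ be closed with $\Lambda(\mathcal G)=\Lambda(\mathcal G')$. Then:

- the plain edges of $\mathcal G'$ belong to $\mathcal G$;
- the twin classes of $\mathcal G'$ are modules of $\mathcal G$;
- making these classes cliques in $\mathcal G$ gives exactly the bidirected edges of $\mathcal G'$.

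*Proof.* The in-sets agree, which gives the first claim. If $a\leftrightarrow b$ lies only in $\mathcal G'$, then $a\rightleftarrows b$ in $\mathcal G$, so $a,b$ are twins in $\mathcal G'$. Bidirected edges between twin classes thus agree in both graphs, which gives the other claims. ∎

### A.2 Approximation and the Markov Property

**Lemma A.5.** Let $p_n\to p$ in $L^1$ be positive probability densities. If $\mathsf R_Cp_n$ and $\mathsf R_Cp$ have mean one, then $\mathsf R_Cp_n\to\mathsf R_Cp$ in $L^1$. Consequently, $\mathcal N(\mathcal G)$ is closed in $\mathcal P$.

*Proof.* By Doob's inequality, the density martingales converge uniformly in probability. They are continuous, so the quadratic variation $\int|p_{n,t}\beta_{n,t}-p_t\beta_t|^2dt$ of their difference tends to zero in probability. As $\inf_tp_t>0$ almost surely, so does $\int|\beta_n-\beta|^2dt$.

The factors in (2) therefore converge in probability, and Scheffé's lemma applies. Finally, $\mathsf I_J$ is an $L^1$ contraction, and measurability passes to limits. ∎

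**Noise-driven systems.** Let $N=(N_v)_{v\in V}$ take finitely many values.

- It is *compatible* with $\mathcal G$ if $N_S$ and $N_T$ are independent for all disjoint $S,T$ not joined by a bidirected edge.
- It is *edge-generated* if there are independent finite-valued sources, one for each node and each bidirected edge, and $N_v$ is a function of the sources at $v$.

A *mechanism* $L^v_t(n_v)$ is the stochastic exponential of $\int_0^t\mu^v(r,X,n_v)\,dX^v_r$, where $\mu^v$ is bounded and reads only the past of $\mathrm{pa}(v)$. For a measure $\nu$ on the values of $N$, put
$$
p_\nu=\sum_n\nu(n)\prod_{v\in V}L^v_1(n_v).
$$
Let $\mathcal S(\mathcal G)\subseteq\mathcal P$ be the set of these densities for all mechanisms and compatible laws $\nu$. Let $\mathcal S_2(\mathcal G)$ be the subset with $\nu$ edge-generated.

**Protocols.** Fix finitely many disjoint closed intervals in $(0,1)$, called *slots*. A *symbol* of $v$ records which of $2^m$ equiprobable quantile bins contains the increment of $X^v$ over a slot.

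In a *protocol*, each symbol of $v$ is a function of $N_v$ and of the symbols of $\mathrm{pa}(v)$ in earlier slots. Given the symbols, the path is distributed as under Wiener measure. Adding symbols that are jointly uniform and independent of the others does not change this law.

**Lemma A.6.** The protocol laws with compatible noise have closure $\mathrm{cl}\,\mathcal S(\mathcal G)$. Those with edge-generated noise have closure $\mathrm{cl}\,\mathcal S_2(\mathcal G)$. Moreover,
$$
\mathrm{cl}\,\mathcal S_2(\mathcal G)\subseteq\mathrm{cl}\,\mathcal M(\mathcal G)\subseteq\mathrm{cl}\,\mathcal S(\mathcal G).
$$

*Proof.* We use two facts. If uniformly bounded drifts converge in $L^2$ over time and paths, their densities converge in $L^1$. Also, replacing the factors in a finite product of conditional densities costs at most the sum of their worst-case $L^1$ errors.

*From mechanisms to protocols.* Approximate each drift by one that is constant on grid intervals and is a bounded Lipschitz function of earlier grid increments of the parents. Shrink the intervals slightly to obtain slots, set the drift to zero between them, and quantize its arguments.

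On a slot of length $h$, an increment $x$ now has conditional density $e^{bx-b^2h/2}$, where $b$ takes finitely many values. Approximate this by its averages over finer bins. The result is a protocol with random rules. Draw one response for each possible input in advance, and include these private draws in $N_v$.

*From protocols to mechanisms.* The conditional density of an increment is a multiple of an indicator. Approximate it by a smooth density $f$ with $f$, $1/f$ and $f'$ bounded. The corresponding drift is the logarithmic derivative of a Gaussian smoothing of $f$, which is bounded.

*First inclusion.* In a smoothed protocol, read each source from its own latent Brownian motion before the first slot.

*Second inclusion.* Discretize the full system on $V\cup V_{lat}$ as above, with independent private draws. Let $N_v$ collect the draws of $v$ and of all latent nodes that reach $v$ through latent nodes. This noise is compatible with $\mathcal G$. Substituting for the latent symbols recursively gives a protocol for $\mathcal G$. ∎

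**Proof of Proposition 3.5.** By Lemmas A.5 and A.6, it suffices to treat $p_\nu\in\mathcal S(\mathcal G)$. We claim that at horizon $\tau$ the reduced density is
$$
p^\tau=\sum_n\nu(n)\prod_vL^v_{\tau_v}(n_v).
$$
This has the required measurability.

In an (I) step, $\prod_vL^v_{\tau'_v}(n_v)$ does not involve the removed increments. The remaining factor is the stochastic exponential of a bounded integrand against those increments. They stay Brownian when all other increments are revealed at time zero, so this factor has conditional mean one.

In an (R) step, $N_C$ is independent of the noise at the other active nodes. Hence $p^\tau=p^{\tau1_C}\,p^{\tau1_{V\setminus C}}$. The two factors have drifts supported on $C$ and on $V\setminus C$. Uniqueness in (2) gives $\mathsf R_Cp^\tau=p^{\tau1_C}$. ∎

**The parity construction** (after Evans, 2021). Let $D$ be connected and carry a spanning forest of directed edges pointing to a set $Z$ of roots. Suppose each $u\in D$ holds a sign $m_u$.

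Put fresh fair signs on the edges of a bidirected spanning tree of $D$, and let $\kappa_u$ be the product of those at $u$. Starting from the leaves of the forest, compute
$$
s_u=\kappa_u\,m_u\prod_{u'\text{ pointing to }u}s_{u'}.
$$
Each non-root emits $s_u$ as a symbol in a new slot.

The vector $\kappa$ is uniform subject to $\prod_u\kappa_u=1$, and the map $\kappa\mapsto s$ is a bijection of $\{\pm1\}^D$. So, given all variables independent of the fresh signs,
$$
(s_u)_{u\in D}\text{ is uniform subject to }\prod_{z\in Z}s_z=\prod_{u\in D}m_u. \tag{5}
$$

**Lemma A.7.**

- (a) $\mathrm{cl}\,\mathcal S_2(\bar{\mathcal G})=\mathrm{cl}\,\mathcal S_2(\mathcal G)$.
- (b) If $\mathcal G$ is tight, then $\mathrm{cl}\,\mathcal S(\mathcal G)=\mathrm{cl}\,\mathcal S(\mathcal G^\circ)$.

*Proof.* (a) We simulate a protocol for $\bar{\mathcal G}$ in $\mathcal G$.

If $a\sim b$, apply (5) with $Z=\{a,b\}$ and $m\equiv1$. This gives $a$ and $b$ a common fair sign that is independent of the emitted symbols. Repetition before the first slot approximates any source on $a\leftrightarrow b$.

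If $a\rightsquigarrow b$, apply (5) with $Z=\{b\}$. A node $u\in D$ with $a\in\mathrm{pa}(u)$ takes one bit of a symbol of $a$ as $m_u$, and the others take $1$. Then $s_b$ is that bit. In this way every symbol of $a$ reaches $b$ before the next original slot.

All added symbols are jointly uniform and independent of the original ones.

(b) Let $U_v$ consist of $v$ and the nodes with a directed path of bows to $v$. Put $N'_v=(N_u)_{u\in U_v}$.

Suppose $u\in U_v$, $u'\in U_{v'}$ and $u'\in\mathrm{sib}(u)$. Tightness gives $u'\in\mathrm{sib}(v)$, and then $v\in\mathrm{sib}(u')\subseteq\mathrm{sib}(v')$. So $N'$ is compatible.

By induction along bow paths, every parent of a node of $U_v$ lies in $U_v$ or is a plain parent of $v$. Thus $v$ can compute all symbols of $U_v$, slot by slot, from $N'_v$ and the symbols of its plain parents. ∎

### A.3 Proofs on Words and Test Densities

A *word* $w$ is a sequence of distinct nodes, called its letters. Give the letters slots in increasing order. Let $\xi_v$ be the sign of the increment of $X^v$ over its slot, and put $\chi_w=\prod_{v\in w}\xi_v$. Fix $0<\varepsilon<1$.

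Call $w$, with last letter $y$, *admissible* in $\mathcal G$ if there is a set $D\ni y$ such that:

- $D$ is rooted at the set of letters;
- every letter outside $D$ has a directed path to a later letter, with all other nodes of the path in $D$.

The word $ab$ is admissible iff $(a,b)$ is linked. Extending the paths that end at $a$ gives the following.

**Deletion rule.** If $w$ is admissible and ends in $y$, and $a\to y$ is an edge, then $w$ without $a$ is admissible.

The *canonical reduction* for $w$ repeats two steps until a full round leaves the active set unchanged.

1. For active $u$, let $\tau'_u$ be the end of the latest slot of a letter reachable from $u$ by a directed path through active nodes. Put $\tau'_u=0$ if there is none.
2. Retain the component of $y$.

The first step is a valid (I) step: the active set only shrinks, and an active node reaches whatever its active children reach. The reduction never integrates out the slot of a letter and never deactivates $y$. Its final active set is rooted at the letters. Hence
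$$
w\text{ not admissible}\ \Longrightarrow\ \text{the final }\tau^+_c\text{ precedes the slot of }c\text{ for some letter }c. \tag{6}
$$

A *test density* of $\mathcal G$ is a positive function of signs in distinct slots that is the law of an edge-generated protocol for $\mathcal G$. It is the product of the conditional densities of its signs in time order. The operator $\mathsf R_C$ keeps the factors belonging to $C$, because only one coordinate has a drift in each slot.

A test density *violates* $\mathcal H$ if it fails the constraint of a canonical reduction of $\mathcal H$. By Lemma A.5, it then lies outside $\mathrm{cl}\,\mathcal N(\mathcal H)$.

**Lemma A.8.** If $w$ is admissible in $\mathcal G$, then $1+\varepsilon\chi_w$ is a test density of $\mathcal G$. Otherwise it violates $\mathcal G$.

*Proof.* Let $D$ certify admissibility. Point each node of $D$ along a shortest path in $D$ to the latest letter that it reaches. This is a forest whose roots are letters. Run the parity construction, letting each tree act just before the slot of its root $z$, which emits $\xi_z=s_z$.

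Every other letter emits a private fair sign, drawn in advance. If the letter lies in $D$, it multiplies this sign into its own message $m_u$. Otherwise the next node on its path to a later letter does so. That node can read the sign in time, since its root is later than the letter.

By (5), all symbols are uniform subject to $\chi_w=1$. Finally, let $y$ flip its sign with probability $(1-\varepsilon)/2$.

For the second claim, the canonical reduction leaves $1+\varepsilon\chi_w$ unchanged, so (6) applies. ∎

Proposition 3.4 is the two-letter case, combined with Lemma A.6. We also need a test whose effect is of order $\varepsilon^2$.

**Lemma A.9.** Let $\mathcal G$ and $\mathcal H$ have the same in-sets. Suppose $a\to b$ in $\mathcal H$ and $b\leftrightarrow a\leftrightarrow y$ in $\mathcal G$, with $b\ne y$. Let $w=by$, or let $w=cby$ with $c\in\mathrm{in}(b)\setminus\{a,b,y\}$. If $w$ is not admissible in $\mathcal G$, then a test density of $\mathcal H$ violates $\mathcal G$.

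*Proof.* Write $w=w'y$, give $a$ a slot before all others, and put
$$
p=(1+\varepsilon\xi_a\chi_{w'})(1+\varepsilon\xi_a\xi_y).
$$
This is a test density of $\mathcal H$. Indeed, $a$ and $c$ emit independent fair signs, and $b$ reads $\xi_a$ along $a\to b$. The node $y$ obtains $\xi_a$, and $b$ obtains $\xi_c$, either along a directed edge or as a shared source. Then $y$ emits a noisy copy of $\xi_a$, and $b$ a noisy copy of $\xi_a\xi_c$. If $c$ is absent, put $\xi_c=1$.

Run the canonical reduction of $\mathcal G$ for $w$. While $a$ is active, so is $b$, and the density remains $p$.

Suppose $a$ stays active to the end. Then so does $b$, and $c$ is either an active sibling of $b$ or a parent of $b$. So $w$ would be admissible.

Hence $a$ is deactivated. This happens in an (I) step, because $a\leftrightarrow y$. That step turns $p$ into $1+\varepsilon^2\chi_w$, which later steps leave unchanged. Now apply (6). ∎

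### A.4 Proofs on Equivalence and the Greatest Element

**Proof of Theorem 3.8.**

**(i) ⇒ (iii).** By Lemmas A.1, A.6 and A.7(a), no test density of $\bar{\mathcal G}$ violates $\bar{\mathcal H}$, and conversely. We use only this, and assume that both graphs are closed.

By Lemma A.8 they have the same admissible words, and hence the same linked pairs and in-sets. Call $\{a,b\}$ a *swap* if $a\leftrightarrow b$ lies in exactly one graph. By symmetry, let that graph be $\mathcal G$. Then $a\rightleftarrows b$ in $\mathcal H$.

*Step 1: $\mathrm{in}(a)=\mathrm{in}(b)$.*

For $c\in\mathrm{in}(a)\setminus\{a,b\}$, the word $cab$ is admissible in $\mathcal G$, and so in $\mathcal H$. Deleting $a$ there gives $c\in\mathrm{in}(b)$. The reverse inclusion is symmetric.

*Step 2: if $y\notin\{a,b\}$ is, in both graphs, a sibling of $a$ but not of $b$, then $\mathrm{in}(y)=\mathrm{in}(b)$.*

Step 1 gives $y\to b$ in both graphs. By Lemma A.9, $by$ is admissible, so $b\to y$ in both graphs. Both in-sets thus contain $a,b,y$. Let $c$ be any other node.

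If $c\in\mathrm{in}(b)$, then $cby$ is admissible by Lemma A.9. Deleting $b$ gives $c\in\mathrm{in}(y)$.

If $c\in\mathrm{in}(y)$, then $cyab$ is admissible in $\mathcal G$, and so in $\mathcal H$. Deleting $a$ and $y$ there gives $c\in\mathrm{in}(b)$.

*Step 3: in the setting of Step 2, no further node $z$ has one of the following patterns in both graphs.*

(α) *The node $z$ is a sibling of $a$ and $b$, but not of $y$.* Then $z\to y\to b$. So $\{a,b,y,z\}$ is $\{a,b\}$-rooted in $\mathcal H$. Closedness gives $a\leftrightarrow b$ in $\mathcal H$, which is false.

(β) *The node $z$ is a sibling of $y$, but of neither $a$ nor $b$.* Then $z\to b$. The set $\{a,b,y,z\}$ shows that $abz$ is admissible in $\mathcal G$. Let $D$ certify this word in $\mathcal H$.

If $b\in D$, then $D$ is $\{b,z\}$-rooted because $a\to b$. This forces $b\leftrightarrow z$, so $b\notin D$. If $a\in D$, then $D$ is $\{a,z\}$-rooted, which forces $a\leftrightarrow z$. So $a\notin D$.

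Thus $D$ is $\{z\}$-rooted and $a\in\mathrm{pa}(D)$. Hence $a\in\mathrm{in}(z)$, and $a\to z$ in $\mathcal G$. Now $\{a,b,y,z\}$ is $\{b\}$-rooted in $\mathcal G$. This forces $y\leftrightarrow b$, which is false.

*Step 4: for every $i$, the partitions $\mathcal B_i$ of both graphs agree, and no swap is split by $\mathcal B_i$.*

Step 1 gives the case $i=0$. Assume the claim up to $i$. Bidirected edges between blocks then agree, so the partitions $\mathcal B_{i+1}$ agree.

Suppose $\mathcal B_{i+1}$ splits a swap $\{a,b\}$. Then some $y$ outside their $\mathcal B_i$-block is a sibling of exactly one of them, say $a$, in both graphs. By Step 2, $y$ and $a$ share a block of $\mathcal B_0$. Choose $j<i$ such that they share a block of $\mathcal B_j$ but not of $\mathcal B_{j+1}$.

Some $z$ outside that $\mathcal B_j$-block is a sibling of exactly one of $a$ and $y$. It is a sibling of both or neither of $a$ and $b$, since these share a block of $\mathcal B_{j+1}$. Its bidirected edges to $a,b,y$ agree in both graphs, by the claim for $j$. This is pattern (α) or (β), a contradiction.

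All swaps therefore lie within the final blocks, which proves (iii).

**(iii) ⇒ (ii).** By Lemma A.3, $\mathcal G^*$ and $\mathcal H^*$ are tight and have equal in-sets. Their bidirected edges agree, so their plain edges agree. Hence their union is tight, with the same bidirected and plain edges. Lemmas A.1–A.3 give
$$
\Lambda(\mathcal G^*\cup\mathcal H^*)=\Lambda((\mathcal G^*)^\circ)=\Lambda(\mathcal G).
$$
Monotonicity of $\Lambda$ gives (ii).

**(ii) ⇒ (i).** By symmetry and Lemma A.1, it suffices to show $\mathcal M(\mathcal G')\subseteq\mathcal N(\mathcal G)$ for closed graphs $\mathcal G\subseteq\mathcal G'$ with the same linked pairs.

Put $\mathcal F=(\mathcal G')^\circ$. Lemmas A.6 and A.7(b) give $\mathcal M(\mathcal G')\subseteq\mathrm{cl}\,\mathcal S(\mathcal F)$. The proof of Proposition 3.5 then gives $\mathcal M(\mathcal G')\subseteq\mathcal N(\mathcal F)$. It remains to show $\mathcal N(\mathcal F)\subseteq\mathcal N(\mathcal G)$.

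Apply a reduction of $\mathcal G$ to $p\in\mathcal N(\mathcal F)$. By Lemma A.4, the directed edges of $\mathcal F$ lie in $\mathcal G$. So all (I) steps are valid for $\mathcal F$, and $\tau^+$ is no larger in $\mathcal F$. If all (R) steps are also valid for $\mathcal F$, we are done.

Otherwise, consider the first step that retains a set $C$ strictly inside an active $\mathcal F$-component $C'$. By Lemmas A.3 and A.4, $C'$ lies in a twin class of $\mathcal G'$. Let $S$ be the common in-set of that class. We have $\mathsf R_C=\mathsf R_C\mathsf R_{C'}$, and $\mathsf R_{C'}$ is a valid step for $\mathcal F$. From this step on, the density therefore depends only on $X^S$.

If no node is active at the end, then $q=1$. Otherwise let $y$ maximize the final $\tau$. Then $S=\mathrm{in}(y)$, and $q$ depends only on times up to $\tau_y$. There are two kinds of nodes $u\in S$.

- If $u$ is a parent of $y$ in $\mathcal G$, then $\tau_u^+=\tau_y$.
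- If $u$ is a sibling of $y$ in $\mathcal G$, no (R) step has lowered $\tau_u$. So all increments of $X^u$ after $\tau_u$ have been integrated out.

Hence $q$ satisfies the constraint. ∎

**Proof of Corollary 3.9.** By (iii), nested equivalence is an equivalence relation. Let $\hat{\mathcal G}$ be the union of $\mathcal H^*$ over all $\mathcal H$ in the class. The argument for (iii) ⇒ (ii) gives $\Lambda(\hat{\mathcal G})=\Lambda(\mathcal G)$. So $\hat{\mathcal G}$ belongs to the class by (ii), and it contains every member. The other claims follow from (ii) and the monotonicity of $\Lambda$. ∎

**Proof of Corollary 3.10.** Let $\mathcal G,\mathcal H$ be inequivalent. The proof of (i) ⇒ (iii) works with any $\varepsilon$ and with slots in any interval. After possibly exchanging the graphs, there are thus $\delta_n\to0$ and test densities $r_n\to1$ of $\bar{\mathcal G}$ that violate $\mathcal H$ and have all slots in $(1-\delta_n,1)$.

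Given $p\in\mathcal M(\mathcal G)$, let $p_n$ be the density obtained by switching off all drifts at time $1-\delta_n$. Then $p_nr_n\to p$. Also $p_nr_n\in\mathrm{cl}\,\mathcal M(\mathcal G)$: after time $1-\delta_n$, run the approximations from Lemmas A.6 and A.7(a) on fresh latent processes.

Both operators act separately on $p_n$ and $r_n$. The reduced first factor is positive and does not involve the slots, so $p_nr_n$ fails the same constraint as $r_n$. By Lemma A.5, $\mathcal N(\mathcal H)\cap\mathcal M(\mathcal G)$ is closed and nowhere dense in $\mathcal M(\mathcal G)$.

Define each $\mathcal M_{gen}(\mathcal G)$ by removing the finitely many sets $\mathcal N(\mathcal H)$ with this property. The claim follows from $\mathcal M(\mathcal H)\subseteq\mathcal N(\mathcal H)$. ∎

### A.5 Proofs on Optimality

The next lemma uses the parametrization by connected sets of Drton and Richardson (2008). Its local step adapts the tangent-cone argument of Evans (2018).

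**Lemma A.10.** An equality constraint $\mathcal C$ that contains $\mathcal S_2(\mathcal G)$ also contains $\mathcal S(\mathcal G)$.

*Proof.* Fix the mechanisms, and pad the alphabets so that $N_v\in\{\pm1\}^m$. The set $\mathcal K$ of probability laws $\nu$ with $p_\nu\in\mathcal C$ is closed and has the extension property. It contains all edge-generated laws.

Write a character of $N$ as $\psi_\alpha=\prod_v\psi_{\alpha_v}(N_v)$. Its support is the set of nodes with a nonconstant factor. Under a compatible law, the mean of $\psi_\alpha$ factors over the components of its support.

Such a law therefore equals $\nu_\theta$, where $\theta$ lists the means of the characters with nonempty connected support. Fourier inversion defines the signed measure $\nu_\theta$ for every real $\theta$. It is affine in each coordinate $\theta_\alpha$ separately.

*Local step: $\nu_\theta$ is edge-generated for all small $\theta$.*

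For each $\alpha$ with connected support $D$, choose a spanning tree of $D$ and signs $\kappa_v$ as in the parity construction. Multiply one $\kappa_v$ by the sign of $\theta_\alpha$. Give each node and edge of the tree an independent flag that is on with probability $|\theta_\alpha|^{1/(2|D|-1)}$. Use independent variables for different $\alpha$.

A node $v$ *follows* $\alpha$ if $\alpha$ is the only index, among those with $v$ in their support, whose flags at $v$ and on its incident tree edges are all on. It then draws $N_v$ uniformly subject to $\psi_{\alpha_v}(N_v)=\kappa_v$. A node that follows no index draws $N_v$ uniformly. This noise is edge-generated.

Condition on the flags. The index $\alpha$ contributes the density factor $1+\mathrm{sgn}(\theta_\alpha)\psi_\alpha$ if all of $D$ follows it, and the factor $1$ otherwise. The first event has probability $|\theta_\alpha|(1-o(1))$ as $\theta\to0$. Two such events occur together with probability $O(|\theta|^2)$.

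The resulting law is thus $\nu_{f(\theta)}$, where $f$ is continuous and $f(\theta)=\theta+o(|\theta|)$. For small $\theta^*$, the map $\theta\mapsto\theta^*+\theta-f(\theta)$ preserves the ball of radius $2|\theta^*|$. Brouwer's theorem gives a solution of $f(\theta)=\theta^*$.

*Global step.* Let $\Theta=\{\theta:\nu_\theta>0\}$, and let $U\ni0$ be the interior of $\{\theta\in\Theta:\nu_\theta\in\mathcal K\}$. If an open box in $\Theta$ meets $U$, then extension along one coordinate at a time shows that it lies in $U$. So $U$ contains the topological component of $0$ in $\Theta$.

Given a compatible $\nu$, resample each $N_v$ uniformly and independently with probability $\eta\in(0,1]$. This gives a curve in $\Theta$ that starts at $0$ for $\eta=1$, and whose laws tend to $\nu$ as $\eta\to0$. Hence $\nu\in\mathcal K$. ∎

**Proof of Theorem 3.12.** Let $\mathcal C\supseteq\mathcal M(\mathcal G)$ be an equality constraint. Lemmas A.6 and A.10 give $\mathcal S(\mathcal G)\subseteq\mathcal C$. Choose a maximal graph $\mathcal F$ with
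$$
\mathcal G\subseteq\mathcal F\subseteq\hat{\mathcal G},\qquad\mathcal S(\mathcal F)\subseteq\mathcal C.
$$
The graph $\hat{\mathcal G}$ is closed, since its closure lies in its class. By Lemmas A.7(a) and A.10, $\mathcal F$ is closed too.

Suppose $\mathcal F$ has all bidirected edges of $\hat{\mathcal G}$. Then $\hat{\mathcal G}^\circ\subseteq\mathcal F$ by Lemma A.4. Lemmas A.6 and A.7(b) give
$$
\mathcal M(\mathcal H)\subseteq\mathcal M(\hat{\mathcal G})\subseteq\mathcal P\cap\mathrm{cl}\,\mathcal S(\hat{\mathcal G}^\circ)\subseteq\mathcal C,
$$
as required. Otherwise, Lemma A.4 gives a module of $\mathcal F$ that is not a clique. Let $B$ be a minimal one. We derive a contradiction.

*Step 1: $B$ consists of two cliques $B_1,B_2$, both modules, with no bidirected edge between them.*

Consider the graph of bidirected edges on $B$ and its complement, whose edges join mutual parents. If both were connected, then $B$ would be rooted at each of its nodes. It would be a clique, because $\mathcal F$ is closed.

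So one of the two graphs is disconnected, and any union of its components is a module. By minimality, every proper such union is a clique. If the complement were disconnected, $B$ would therefore be a clique. Hence the bidirected graph is disconnected, and it has exactly two components.

*Step 2: two auxiliary graphs.*

Let $\mathcal F_1$ be $\mathcal F$ with $B$ made a clique. By Lemma A.3 and Theorem 3.8, it is tight and contained in $\hat{\mathcal G}$.

Let $\mathcal F_2$ be $\mathcal F$ with all directed edges inside $B$ added. The new edges are bows inside $B_1$ or $B_2$. So $\mathcal F_2$ is tight and $\mathcal F_2^\circ=\mathcal F^\circ$. By Lemma A.7(b), $\mathcal S(\mathcal F_2)\subseteq\mathcal C$.

It suffices to show $\mathcal S(\mathcal F_1^\circ)\subseteq\mathcal C$. Lemma A.7(b) then gives $\mathcal S(\mathcal F_1)\subseteq\mathcal C$, contradicting maximality.

*Step 3: replacing confounding by feedback.*

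Let $p_\nu\in\mathcal S(\mathcal F_1^\circ)$, and write $\nu'=\nu_{V\setminus B}$. The nodes of $B$ have a common set $\Pi$ of plain parents in $\mathcal F_1$. The density
$$
\sum_{n_B}\nu_B(n_B)\prod_{v\in B}L^v_1(n_v)
$$
depends only on $X^{B\cup\Pi}$ and has a bounded drift supported on $B$. By (2) it equals $\prod_{v\in B}L_1^v(*)$, where the $L^v(*)$ are mechanisms for $\mathcal F_2$ indexed by a new noise value $*$. Thus
$$
p_{\nu_B\otimes\nu'}=p_{\delta_*\otimes\nu'}, \tag{7}
$$
where $\delta_*$ is the point mass at $(*,\dots,*)$.

Let $\rho$ be a product law of full support on the enlarged alphabets of $B$, with mass $1-\eta$ on $*$ at each node. Consider the signed measures
$$
\lambda_s=\rho\otimes\nu'+s\,(\nu-\nu_B\otimes\nu').
$$
(For signed latent weights in static models, see Becsi and Hoban, 2026.) For small $s\ge0$, these are probability laws. To check that they are compatible with $\mathcal F_2$, let $S,T$ be disjoint with no bidirected edge of $\mathcal F$ between them.

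- Suppose one of them, say $T$, misses $B$. If $S$ misses $B$ too, the marginal of $\lambda_s$ is $\nu_S\otimes\nu_T$. Otherwise $T$ contains no sibling of the module $B$. Then all three terms of $\lambda_s$ have marginals with the factor $\nu_T$.
- Suppose both meet $B$. Then one meets only $B_1$ and the other only $B_2$, and $(S\cup T)\setminus B$ contains no sibling of $B$. The bracket therefore has marginal zero on $S\cup T$. The marginal of $\rho\otimes\nu'$ is a product over $S$ and $T$.

Hence $p_{\lambda_s}\in\mathcal S(\mathcal F_2)\subseteq\mathcal C$ for all small $s\ge0$. At $s_0=(1-\eta)^{|B|}$, equation (7) gives
$$
p_{\lambda_{s_0}}=s_0\,p_\nu+p_{(\rho-s_0\delta_*)\otimes\nu'}.
$$
Since $\rho-s_0\delta_*\ge0$, this is a convex combination of elements of $\mathcal P$. The extension property puts it in $\mathcal C$. Letting $\eta\to0$ gives $p_\nu\in\mathcal C$. ∎

## B A Family That Only Nested Constraints Identify

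**Proof of Proposition 3.13.** The graph $\mathcal G_n$ is strongly connected by directed edges. Fix nodes $a$ and $b$.

*W-separation.* In the lifted graph of Kempf et al. (2026), start at the past copy of $a$ and follow directed edges through future copies to that of $b$. This walk has no colliders, and its inner nodes are unblockable. So $b$ is not separable from $a$.

*μ-separation.* A walk from $a\notin C$ with a head at $b$ is μ-connecting given $C$ if its colliders are ancestors of $C$ and its inner non-colliders avoid $C$. For $C=\emptyset$, take a directed walk. For $C\ne\emptyset$, every node is an ancestor of $C$. Take $a\leftrightarrow\cdots\leftrightarrow b$ or $a\to a+1\leftrightarrow\cdots\leftrightarrow b$, according to parity.

*Nested equivalence.* A connected set lies in one parity class and so contains no directed edge. Hence $\mathcal G_n$ and all its subgraphs are closed.

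No two nodes are mutual parents, so by Lemma A.4, $\hat{\mathcal G}_n$ has no additional bidirected or plain edge. An additional bow $a\to b$ would force $a-1\in\mathrm{in}(b)$ by (4), which is false. Thus $\hat{\mathcal G}_n=\mathcal G_n$.

Deleting any edge removes a linked pair, so by Corollary 3.9 the class is $\{\mathcal G_n\}$. ∎
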